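# Sampling Noise Accelerates a Variance-Reduced Trust-Region Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The method TRSVR of Fang, Zheng and Lavaei limits each step to length $\alpha\|\bar g\|$, where $\bar g$ is the SVRG gradient estimate. With exact gradients and $\alpha$ of order $1/L$, this rule forces $\Omega(\kappa)$ iterations on a problem with condition number $\kappa$, even when the Hessian is exact. We show that sampling changes the answer. On least squares, once the batch size $b$ exceeds a leverage parameter by logarithmic factors, $\tilde O(\sqrt{b\kappa})$ iterations reduce the optimality gap by a constant factor. Smaller batches therefore need fewer iterations, and the square root appears without momentum. The bound holds for the ordinary mini-batch Hessian when the spectrum has a suitable gap, and for a square-root model without any gap. A damped model extends it to generalized linear losses. For least squares we prove lower bounds that match up to logarithms, and we locate the thresholds in $\alpha$ and in the inner-loop length at which the acceleration appears.

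## 1 Introduction

Consider the convex empirical risk

$$
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\phi_i(a_i^Tx),\qquad x\in\mathbb R^d, \tag{1}
$$

with $L$-smooth components. Let $\mu$ be the smallest eigenvalue of $A=\frac1N\sum_i a_ia_i^T$, and let $\kappa=L/\mu$.

Fang, Zheng and Lavaei (2026) introduced TRSVR, which minimizes a quadratic model over a ball of radius $\alpha\|\bar g\|$. Their theorem says that bounded Hessian approximations do no harm, even when they depend on $\bar g$. Their experiments suggest more. On an ill-conditioned problem, an estimated Hessian outperforms the identity at almost the same value of $\alpha$.

There is reason to expect the opposite. At distance $R$ from the solution along the flattest direction of a quadratic, the gradient has norm $\mu R$. A step then covers at most the fraction $\alpha\mu$ of the remaining distance, however well it is aimed. This leads to our question:

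> *Can curvature information overcome ill-conditioning when no step may be longer than the SVRG step?*

It can, because of the error in $\bar g$. This error grows with the distance from the reference iterate, and it enlarges the trust region. It lies mostly in directions of high curvature, where the model asks for only a short step. The rest of the radius is spent in the flat directions, which increases the distance and hence the error. The radius thus grows exponentially within an inner loop, on the time scale

$$
S_*=\frac1\alpha\sqrt{\frac{b}{\mu L}}. \tag{2}
$$

For $\alpha=1/L$ this equals $\sqrt{b\kappa}$. Our contributions are the following.

1. **Acceleration.** On least squares, an inner loop of length $\tilde O(S_*)$ divides the gap by four. This holds for the mini-batch Hessian under a spectral gap, and for a square-root model without one (Theorem 4.3). A damped model gives a global result for nonquadratic losses (Theorem 4.5).
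2. **A separation.** With exact gradients, every trust-region method with this radius, sufficient decrease and models of norm $O(1/\alpha)$ needs $\Omega(1/(\alpha\mu))$ iterations (Proposition 4.6).
3. **Tightness.** The scale $S_*$ is optimal up to logarithms for a broad class of models. The acceleration disappears if the inner loop is much shorter than $S_*$, or if $\alpha\|H\|$ stays below a constant less than one (Theorem 4.7).

**Notation.** We write $\|v\|_B^2=v^TBv$ and $F(x)=f(x)-f(x^*)$, where $x^*$ is the minimizer. The leverage parameter is $\tau=\max_i a_i^TA^{-1}a_i\ge d$. For a failure probability $\delta\in(0,1)$ and inner-loop length $S$, put

$$
J=\lceil\log_2\kappa\rceil,\quad n=\max\{S,\lceil 1/(\alpha\mu)\rceil\},\quad \ell=\log\frac{12dn}{\delta},\quad \omega=3\sqrt{\frac{\tau\ell}{b}} .
$$

The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. A tilde hides powers of $J$ and $\ell$.

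## 2 Related Work

**Radii tied to the gradient norm.** Such radii go back to Fan and Yuan (2001), and Curtis and Shi (2022) use them in a fully stochastic method. Rieussec and Bastin (2026a) analyze general radius rules. They also observe numerically that a small proportionality constant removes the influence of the model (2026b). The analysis of TRSVR treats sampling error as a cost to be bounded from above. We know of no earlier result in which it improves the dependence on $\kappa$ under this radius rule.

**Variance reduction and curvature.** SVRG (Johnson and Zhang, 2013) uses $O((N+\kappa)\log(1/\epsilon))$ gradients. Katyusha (Allen-Zhu, 2017) replaces $\kappa$ by $\sqrt{N\kappa}$ through momentum. Dereziński (2022) and Garg, Berahas and Dereziński (2024) combine SVRG with approximate Newton steps, and the latter show robustness to increasing the batch size. Those methods have no radius constraint, and we do not claim to be faster than unconstrained Newton-type methods.

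**Related mechanisms.** Long gradient steps give another form of acceleration without momentum (Altschuler and Parrilo, 2026). Taking the length of a step from one method and its direction from another is called grafting (Agarwal et al., 2020). The growth of our radius resembles the distance adaptation of Ivgi, Hinder and Carmon (2023), which is built into their method by design. Our square-root model is suggested by full-matrix AdaGrad (Duchi, Hazan and Singer, 2011).

## 3 Algorithm Design

We use TRSVR unchanged. Outer iteration $k$ computes $\nabla f(x_{k,0})$. For $s=0,\dots,S-1$, it draws a batch $I_{k,s}$ of $b$ indices and forms

$$
\bar g_{k,s}=\nabla f(x_{k,0})+\frac1b\sum_{i\in I_{k,s}}\big(\nabla f_i(x_{k,s})-\nabla f_i(x_{k,0})\big),\qquad \Delta_{k,s}=\alpha\|\bar g_{k,s}\|.
$$

It sets $x_{k,s+1}=x_{k,s}+p_{k,s}$, where

$$
p_{k,s}\in\arg\min_{\|p\|\le\Delta_{k,s}}\; m(p),\qquad m(p)=\bar g_{k,s}^Tp+\tfrac12p^TH_{k,s}p . \tag{3}
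$$

The next reference iterate is $x_{k+1,0}=x_{k,S}$. Within one loop we drop $k$ and write

$$
y_s=x_s-x_0,\qquad \xi_s=\bar g_s-\nabla f(x_s),\qquad A_s=\frac1b\sum_{i\in I_s}a_ia_i^T .
$$

A symmetric matrix $E_s$ is *small* if $-\omega A\preceq E_s\preceq\omega A$. Throughout, $E_s$ is either an arbitrary small matrix or $A_s-A$, which is small with high probability. We study three models.

- **(M1) Estimated Hessian.** $H_s=A+E_s$. For least squares this includes the exact Hessian and the Hessian of the current batch.
- **(M2) Square-root model.** $H_s=A+\alpha^{-1}(bA/L)^{1/2}+E_s$.
- **(M3) Damped model.** $H_s=SA_s$, or any matrix with $\frac S2A\preceq H_s\preceq2\chi SA$, where $\chi$ is defined in Assumption 4.1.

As in the original paper, the model may depend on the current batch and on the past.

**Lemma 3.1 (Multiplier).** *If $H_s\succ0$, there is $\nu_s\in[0,1/\alpha]$ with $(H_s+\nu_sI)p_s=-\bar g_s$. If $\nu_s>0$, then $\|p_s\|=\Delta_s>0$.*

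This is the standard optimality condition (Nocedal and Wright, 2006, Theorem 4.1), with $\nu_s=0$ when $\bar g_s=0$. The upper bound follows from $\|\bar g_s\|\ge\nu_s\|p_s\|$.

## 4 Algorithm Analysis

**Assumption 4.1.** The rows satisfy $\|a_i\|^2=L$, and the eigenvalues of $A$ lie in $[\mu,L/2]$ with $\mu>0$. Each $\phi_i$ is $C^2$ with $0\le\phi_i''\le1$. For some $\chi\ge1$, we have $\phi_i''(a_i^Tx)\ge1/\chi$ on $\mathcal X=\{x:f(x)\le f(x_{0,0})\}$.

**Assumption 4.2.** Batch indices are independent and uniform, and (3) is solved exactly. Moreover, $b\le\kappa$ and $S_*\ge1$.

*Remark.* *Least squares* means $\phi_i''\equiv1$, in which case $\chi=1$ and $F(x)=\frac12\|x-x^*\|_A^2$. Since $\operatorname{tr}A=L$, the upper bound on the eigenvalues says that no direction carries more than half of the trace. The parameter $\tau$ is invariant under invertible linear maps of the features, so it can stay bounded as $\kappa\to\infty$. Finally, $\alpha\mu S_*=\sqrt{b/\kappa}$, so that

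$$
1\le S_*\le\frac1{\alpha\mu},\qquad \alpha\mu S_*\ge\kappa^{-1/2}. \tag{4}
$$

Both assumptions are in force for all results on TRSVR.

### 4.1 Main theorem

Fix $\gamma\in(0,1]$. Let $\lambda_-$ be the largest eigenvalue of $A$ strictly below $(1+\gamma)/\alpha$, and set

$$
\kappa_-=\frac{\lambda_-}{\mu},\qquad Q=\frac1{\gamma\alpha}\sqrt{\frac{\tau J\ell}{\mu L}} .
$$

**Theorem 4.3 (Acceleration by Noise).** *Consider least squares with $b\ge C\tau J\ell/\gamma^2$. Put $M=\min\{Q\sqrt{\kappa_-},\,Q^2\}$ under (M1), and $M=S_*$ under (M2). If*

$$
S\ge C\big(J^2S_*/\gamma+M+\log(2/\delta)\big),
$$

*then from any reference iterate, with probability at least $1-\delta$,*

$$
F(x_{k+1,0})\le\tfrac14F(x_{k,0}).
$$

The condition on $b$ gives $Q\le S_*$. Thus the estimated Hessian attains $\tilde O(S_*)$ when $\gamma$ is fixed and $\kappa_-=O(1)$, and the square-root model attains it with no gap condition.

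**Corollary 4.4.** *In either of these two cases, let $\alpha=\Theta(1/L)$ and $K=\lceil\log_4(1/\epsilon)\rceil$. With probability at least $1-K\delta$, TRSVR reaches $F\le\epsilon F(x_{0,0})$ using*

$$
\tilde O\big(K\sqrt{b\kappa}\big)\ \text{iterations}\qquad\text{and}\qquad \tilde O\big(K(N+b^{3/2}\sqrt\kappa)\big)\ \text{component gradients}.
$$

This follows from a union bound, since each loop uses $N+2bS$ gradients. The effect is not confined to quadratics.

**Theorem 4.5 (Generalized Linear Losses).** *Use (M3), with $b\ge C\tau(\ell+\chi^2)$ and $S\ge C(\chi JS_*+\log(2/\delta))$. From any reference iterate in $\mathcal X$, with probability at least $1-\delta$,*

$$
F(x_{k+1,0})\le(1-c/\chi^2)\,F(x_{k,0}).
$$

For the lower bounds, number the steps consecutively across loops. Let $T$ be the first $t$ with $F(x_t)\le F(x_0)/4$. Call $x_0$ a *flat start* if $x_0-x^*$ is an eigenvector of $A$ for $\mu$.

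**Proposition 4.6 (Exact Gradients).** *Consider least squares with exact gradients and radius $\alpha\|\nabla f(x_t)\|$.*

1. *Let the models be arbitrary with $\|H_t\|\le\kappa_H$. Suppose every nonzero step lies in the trust region and lowers $f$ by at least $\rho>0$ times the Cauchy decrease. From a flat start,*
$$T\ge\frac{\rho}{4\alpha\mu\max\{1,\alpha\kappa_H\}}.$$
2. *Let $H_t=A$ and solve (3) exactly. Suppose $x_0-x^*$ is not orthogonal to the eigenspace of $\mu$. Then either $x_1=x^*$, or $\|x_{t+1}-x^*\|/\|x_t-x^*\|\to1-\alpha\mu$.*

Call $\varphi:(0,\infty)\to(0,\infty)$ a *spectral model* if $\varphi(\lambda)\ge\lambda$, $\varphi$ is nondecreasing, and $\varphi(\lambda)/\lambda$ is nonincreasing. The matrices $\varphi(A)+E$ include (M1), (M2), and damped or shifted Hessians.

**Theorem 4.7 (Lower Bounds).** *Consider least squares from a flat start, with $b\ge C\tau J\ell$. Let $H_t=\varphi_t(A)+E_t$, where the spectral models $\varphi_t$ may be chosen adaptively. Put $\ell'=\ell$ if all $E_t=0$, and $\ell'=\tau\ell$ otherwise. With probability at least $1-\delta$, the following hold.*

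1. *For every inner-loop length, $T\ge cS_*/\sqrt{J\ell'}$.*
2. *If $S\le cS_*/\sqrt{J\ell'}$, then $T\ge c/(\alpha\mu)$.*
3. *If $\|H_t\|\le\kappa_H<1/\alpha$ whenever $E_t$ is small, then $T\ge c(1-\alpha\kappa_H)/(\alpha\mu)$.*
4. *Let $A$ be diagonal with first entry $\mu$, let the rows be $A^{1/2}z$ for $z\in\{\pm1\}^d$, and let $x_0-x^*$ lie on the first axis. Suppose at least $d/2$ of the other diagonal entries equal $\lambda_-$, and put $Q_0=\gamma Q/(J\ell)$. If $H_t=A$, $d\ge16\ell$, $b\ge CdJ\ell^2$ and $\kappa_-\le cQ_0^2$, then*
$$T>\min\{S,\ cQ_0\sqrt{\kappa_-}\}.$$

Part 1 shows that the growth of the iteration count with $\sqrt b$ is real. Part 3 covers the range $\alpha\le1/(2(L+2\kappa_H))$ of the original analysis, where these models give no acceleration. Part 4 shows that the term $M$ for (M1) is needed, up to logarithms, as far as the point where its two branches meet.

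### 4.2 Analysis outline

The usual analysis of SVRG bounds the variance from above by the distance to the reference iterate. We also need a bound from below.

**Lemma 4.8 (Lower Bound on the Radius).** *Let $b\ge8\chi^2\tau$. Suppose $\phi_i''(a_i^Tx)\ge1/\chi$ on the segment $[x_0,x_s]$ for all $i$. Conditionally on the past, with probability at least $1/36$,*

$$
\sqrt\mu\,\Delta_s\ge\frac{\|y_s\|_A}{2\chi S_*}. \tag{5}
$$

The multiplier $\nu_s$ depends on the noise, so the step is biased. The next lemma controls the accumulated error along every path.

**Lemma 4.9 (Accumulated Error).** *Consider least squares with $H_s=\varphi_s(A)+E_s\succ0$, where $\varphi_s$ is a spectral model. Define $e_s=x_s-x^*$ and*

$$
\theta_s(\lambda)=\frac{\lambda}{\varphi_s(\lambda)+\nu_s},\qquad \pi_s(\lambda)=\prod_{j<s}(1-\theta_j(\lambda)),
$$

$$
w_s=-A^{-1}(\xi_s+E_sp_s),\qquad r_s=e_s-\pi_s(A)e_0 .
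$$

*Then*

$$
p_s=\theta_s(A)\big(w_s-r_s-\pi_s(A)e_0\big), \tag{6}
$$

*and $\|r_s\|_B\le2\sqrt J\max_{j<s}\|w_j\|_B$ for $B\in\{A,A^2\}$. The index may run across several loops.*

*Sketch of the proof of Theorem 4.3.* It suffices to show $\sum_s\theta_s(\mu)\ge2$. We split the spectrum into $J$ dyadic bands and track the sum of the gains $\theta_s$ in each band. Whenever (5) holds, either the multiplier is small, or one of these sums grows by a factor $1+\Omega(\gamma/S_*)$. The second case can occur only $O(J^2S_*/\gamma)$ times. Complete proofs are in Appendix B.

## 5 A Worked Example

Take least squares in $\mathbb R^3$ with rows $(\pm\sqrt\mu,\pm1,\pm1)$, each repeated equally often, and arbitrary labels. Then $A=\operatorname{diag}(\mu,1,1)$, $L=2+\mu$ and $\tau=3$.

Fix $\delta$, let $\mu\to0$, and take $b$ to be a large multiple of $\log^2\kappa$. The baseline uses the mini-batch Hessian, $\alpha=3/2$, $\gamma=1/2$, and the shortest loop allowed by Theorem 4.3.

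| Configuration | Steps to divide the gap by four from a flat start | Reason |
|---|---|---|
| Baseline | $\tilde\Theta(\sqrt\kappa)$ | Theorems 4.3 and 4.7(1) |
| Exact gradient and Hessian | $\Omega(\kappa)$ | Proposition 4.6 |
| $S\le\kappa^{0.49}$ | $\Omega(\kappa)$ | Theorem 4.7(2) |
| $\alpha=0.9$ | $\Omega(\kappa)$ | Theorem 4.7(3) |
| $H=I$ | $\Omega(\kappa)$ for the expected gap | $\mathbb Ee_t=(I-A)^te_0$ |

The same theorems give $\tilde\Theta(\sqrt\kappa)$ for every fixed $\alpha>1$ and $\Omega(\kappa)$ for every fixed $\alpha<1$, with the constant in $b$ depending on $\alpha$. Here the threshold is exactly $\alpha\|A\|=1$.

## 6 Discussion and Future Work

Fang, Zheng and Lavaei also vary $b$ and $S$ under a fixed budget $bS$. Our results give a threshold for this trade-off. Take $bS=N$, $\alpha=1/L$ and (M2) with $E_s=0$, and let $b$ be in the range of our theorems. Up to logarithms, one loop contracts the gap if $b^3\ll N^2/\kappa$. If $b^3\gg N^2/\kappa$, the same contraction needs $\Omega(\kappa)$ steps from a flat start.

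The results have limits. They require exact subproblem solutions, normalized rows and $b\gtrsim d$, and they do not count the cost of linear algebra. The norm of (M3) grows with $S$. The lower bounds on $T$ concern a constant-factor reduction of the gap.

The convex experiment in the original paper uses $\alpha L\approx3$, outside the range of its theorem, and it uses truncated conjugate gradients. We have run no experiments and do not claim that our mechanism explains those plots. Extending Theorem 4.3 to truncated conjugate gradients is a natural next step.

## 7 Conclusion

When the trust-region radius is computed from an SVRG estimate, sampling error gives the method room to move, and curvature information lets it use that room. On least squares with suitable models, the number of iterations per constant-factor reduction falls from order $1/(\alpha\mu)$ to $\tilde\Theta\big(\alpha^{-1}\sqrt{b/(\mu L)}\big)$.

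## Appendix A: Useful lemmas

Condition on the past, and set $t_i=\phi_i'(a_i^Tx_s)-\phi_i'(a_i^Tx_0)$. Then $\xi_s$ is the mean of $b$ independent copies of $X-\mathbb EX$, where $X=t_ia_i$ and $i$ is uniform. Since $|t_i|\le|a_i^Ty_s|$,

$$
t_i^2\le\tau\|y_s\|_A^2,\qquad \mathbb Et_i^2\le\|y_s\|_A^2. \tag{7}
$$

**Lemma A.1.** *Let $b\ge\tau\ell$. With probability at least $1-\delta/2$, in each of $n$ given consecutive steps the matrix $A_s-A$ is small and*

$$
\|\xi_s\|_{A^{-1}}\le\omega\|y_s\|_A,\qquad \|\xi_s\|\le3\sqrt{L\ell/b}\,\|y_s\|_A .
$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $W_1,\dots,W_b$ be i.i.d. centered $d_1\times d_2$ matrices with $\|W_j\|\le R$ and $\|\mathbb EW_jW_j^T\|,\|\mathbb EW_j^TW_j\|\le v$. Then

$$
\mathbb P\Big(\Big\|\sum_jW_j\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{bv+Ru/3}\Big).
$$

For $d_1,d_2\le d$, $R=2\sqrt{\tau v}$ and $u=3\sqrt{bv\ell}$, this is at most $2de^{-\ell}$. Apply it to the centered versions of $A^{-1/2}a_ia_i^TA^{-1/2}$, $A^{-1/2}X$ and $X$. By (7), we may take $v=\tau$, $v=\tau\|y_s\|_A^2$ and $v=L\|y_s\|_A^2$, respectively. The last two claims are trivial if $y_s=0$. The total failure probability is at most $6dne^{-\ell}=\delta/2$. ∎

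Call a step *wide* if (5) holds or if the curvature hypothesis of Lemma 4.8 fails. For least squares, the second alternative never occurs.

**Lemma A.2.** *If $b\ge8\chi^2\tau$ and $S\ge288\log(2/\delta)$, then with probability at least $1-\delta/2$ a loop contains at least $S/72$ wide steps.*

*Proof.* By Lemma 4.8, the count stochastically dominates a binomial variable with parameters $S$ and $1/36$. Chernoff's bound gives failure probability at most $e^{-S/288}$. ∎

## Appendix B: Proofs of the main results

### B.1 Proof of Lemma 4.8

Let $\sigma^2=\mathbb Et_i^2$. The curvature hypothesis gives $\sigma\ge\|y_s\|_A/\chi$. We have $\mathbb E\|X\|^2=L\sigma^2$, and by Cauchy–Schwarz,

$$
\|\mathbb EX\|^2=\max_{\|v\|=1}(\mathbb E\,t_ia_i^Tv)^2\le\sigma^2\|A\|\le L\sigma^2/2 .
$$

Thus $W=X-\mathbb EX$ satisfies $V:=\mathbb E\|W\|^2\ge L\sigma^2/2$. By (7),

$$
\|W\|^2\le4L\tau\chi^2\sigma^2\le8\tau\chi^2V\le bV .
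$$

Expanding the fourth moment of a sum of independent centered vectors gives

$$
\mathbb E\|\xi_s\|^4\le b^{-4}\big(b\,\mathbb E\|W\|^4+3b^2V^2\big)\le4(V/b)^2 .
$$

Write $g=\nabla f(x_s)$. By Minkowski's inequality,

$$
(\mathbb E\|\bar g_s\|^4)^{1/4}\le\|g\|+\sqrt{2V/b}\le\sqrt3\,(\|g\|^2+V/b)^{1/2}=\sqrt3\,(\mathbb E\|\bar g_s\|^2)^{1/2}.
$$

The Paley–Zygmund inequality now shows that, with probability at least $\frac14\cdot\frac19$,

$$
\|\bar g_s\|^2\ge\tfrac12\mathbb E\|\bar g_s\|^2\ge\frac{L\|y_s\|_A^2}{4\chi^2b}.
$$

By (2), this is (5). ∎

### B.2 Proof of Lemma 4.9

Since $\bar g_s=Ae_s+\xi_s$, Lemma 3.1 gives $(\varphi_s(A)+\nu_sI)p_s=A(w_s-e_s)$. This is (6). It follows that

$$
r_{s+1}=(I-\theta_s(A))r_s+\theta_s(A)w_s,\qquad r_0=0 .
$$

The function $\theta_s$ takes values in $(0,1]$ and is nondecreasing, while $\theta_s(\lambda)/\lambda$ is nonincreasing. On the band $[2^q\mu,2^{q+1}\mu)$ we therefore have $\vartheta\le\theta_s\le2\vartheta$, where $\vartheta=\theta_s(2^q\mu)$. If $P_q$ is the spectral projector of this band, then

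$$
\|P_qr_{s+1}\|_B\le(1-\vartheta)\|P_qr_s\|_B+2\vartheta\|w_s\|_B .
$$

By induction, $\|P_qr_s\|_B\le2\max_{j<s}\|w_j\|_B$. The bands $q=0,\dots,J-1$ cover the spectrum, so summing squares proves the claim. ∎

### B.3 Proof of Theorem 4.3

Work on the events of Lemmas A.1 and A.2, and assume $e_0\ne0$. Put $\eta=12\sqrt J\,\omega$. The condition on $b$ gives $\eta\le\gamma/64$. The spectral model is $\varphi(\lambda)=\lambda$ for (M1), and $\varphi(\lambda)=\lambda+S_*\sqrt{\mu\lambda}$ for (M2).

**Step 1: the error is small relative to the progress.** Let $u_s=(I-\pi_s(A))e_0$ and $U_s=\|u_s\|_A$. Then $y_s=r_s-u_s$. The sequence $U_s$ is nondecreasing, at most $\|e_0\|_A$, and positive for $s\ge1$.

Let $Y_s=\max_{j\le s}\|y_j\|_A$. Since $p_s=y_{s+1}-y_s$,

$$
\|w_s\|_A\le\omega(\|y_s\|_A+\|p_s\|_A)\le3\omega Y_{s+1}.
$$

Lemma 4.9 gives $\|r_s\|_A\le\eta Y_s/2$. Hence $Y_s\le U_s+\eta Y_s/2$, so $Y_s\le2U_s$ and

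$$
\|r_s\|_A\le\eta U_s,\qquad \tfrac12U_s\le\|y_s\|_A\le2U_s,\qquad \|w_s\|_A\le\tfrac\eta2U_{s+1}. \tag{8}
$$

Define $G_{q,s}=\sum_{j<s}\theta_j(2^q\mu)$ for $0\le q<J$. If $G_{0,S}\ge2$, then

$$
\|e_S\|_A\le(e^{-2}+\eta)\|e_0\|_A\le\tfrac12\|e_0\|_A,
$$

which is the claim. Suppose from now on that $G_{0,S}<2$.

**Step 2: the sums rarely grow quickly.** From $\nu_s\le1/\alpha$ and (4),

$$
1/\theta_s(\mu)\le1+S_*+1/(\alpha\mu)\le3/(\alpha\mu).
$$

For $S_*\le s\le S$ and all $q$, it follows that

$$
\frac1{3\sqrt\kappa}\le G_{0,s}\le G_{q,s}\le2^qG_{0,s}\le2\kappa .
$$

Put $\rho_s=2\max_q\theta_s(2^q\mu)/G_{q,s}$. Call $s\ge S_*$ a *growth step* if $\rho_s>\gamma/(32S_*)$. Such a step multiplies one of the $J$ sums by at least $1+\gamma/(64S_*)$. The number of growth steps is therefore at most

$$
\frac{128JS_*}{\gamma}\log(6\kappa^{3/2})=O(J^2S_*/\gamma).
$$

For $\lambda$ in band $q$, we have $\pi_s(\lambda)\le e^{-G_{q,s}}\le1/(1+G_{q,s})$. Hence $\theta_s(\lambda)\pi_s(\lambda)\le\rho_s(1-\pi_s(\lambda))$, which gives

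$$
\|\theta_s(A)\pi_s(A)e_0\|\le\rho_sU_s/\sqrt\mu,\qquad U_{s+1}\le(1+\rho_s)U_s. \tag{9}
$$

**Step 3: high curvature cannot use the whole radius.** Let $P_+$ project onto the eigenvalues at least $(1+\gamma)/\alpha$, and let $P_-=I-P_+$. Suppose $\nu_s>0$, so that $\|p_s\|=\Delta_s$. Then

$$
\|p_s\|_A^2\le2p_s^TH_sp_s\le2\|\bar g_s\|\|p_s\|=2\Delta_s^2/\alpha .
$$

Since $p_s=-(\varphi(A)+\nu_sI)^{-1}(\bar g_s+E_sp_s)$,

$$
\|P_+p_s\|\le\frac{\alpha\|\bar g_s\|}{1+\gamma}+\sqrt\alpha\,\omega\|p_s\|_A\le\Big(1-\frac\gamma2+2\omega\Big)\Delta_s .
$$

As $\omega\le\gamma/8$, we conclude that

$$
\|P_-p_s\|\ge\gamma\Delta_s/4. \tag{10}
$$

**Step 4: the other wide steps have a small multiplier.** Let $s\ge S_*$ be wide and not a growth step, and suppose $\nu_s>0$. By (8) and (9), $\|w_s-r_s\|_A\le2\eta U_s$. Set

$$
\psi_s=\max_{\mu\le\lambda\le\lambda_-}\frac{\sqrt{\mu\lambda}}{\varphi(\lambda)+\nu_s}.
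$$

We bound $\|P_-p_s\|$ from below by (10), (5) and (8), and from above by (6) and (9):

$$
\frac{\gamma U_s}{16S_*}\le\sqrt\mu\,\|P_-p_s\|\le\rho_sU_s+2\eta\psi_sU_s .
$$

Since $\rho_s\le\gamma/(32S_*)$,

$$
\psi_s\ge\frac{\gamma}{64\eta S_*}=\frac1{2304\,Q}\ge\frac1{S_*}.
$$

Under (M2) we have $\psi_s<1/S_*$, a contradiction. So $\nu_s=0$ and $1/\theta_s(\mu)=1+S_*$.

Under (M1) we have

$$
\psi_s\le\min\Big\{\frac{\mu\sqrt{\kappa_-}}{\nu_s},\ \frac12\sqrt{\frac\mu{\nu_s}}\Big\},
$$

so $\nu_s/\mu=O(M)$. This also holds if $\nu_s=0$. For both models, $1/\theta_s(\mu)=O(1+M)$.

**Step 5: counting.** Since $G_{0,S}<2$, only $O(1+M)$ steps are of the kind treated in Step 4. The total number of wide steps is thus at most

$$
\lceil S_*\rceil+O(J^2S_*/\gamma)+O(1+M).
$$

For large $C$ this is less than $S/72$, contradicting Lemma A.2. ∎

### B.4 Proof of Theorem 4.5

Work on the events of Lemmas A.1 and A.2. Then $\omega\le1/8$ and $A\preceq\frac S2A\preceq H_s\preceq2\chi SA$.

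Let $\beta_s=-m(p_s)$ and $D_s=\sum_{j<s}\beta_j$. Lemma 3.1 gives $\beta_s\ge\frac12p_s^TH_sp_s\ge\frac S4\|p_s\|_A^2$. By Cauchy–Schwarz,

$$
\|y_s\|_A\le\sum_{j<s}\|p_j\|_A\le2\sqrt{D_s}. \tag{11}
$$

Since $\nabla^2f\preceq A\preceq H_j$, we have $f(x_{j+1})-f(x_j)\le-\beta_j+\omega\|y_j\|_A\|p_j\|_A$. We sum over the loop, as in Ge et al. (2019), and use (11):

$$
f(x_0)-f(x_s)\ge(1-4\omega)D_s\ge D_s/2. \tag{12}
$$

All iterates therefore stay in the convex set $\mathcal X$, and (5) holds at every wide step.

Put $Z=\|\nabla f(x_0)\|_{A^{-1}}$, which we may assume positive. Strong convexity on $\mathcal X$ gives $Z^2\ge2F(x_0)/\chi$. By (12), it suffices to prove $D_S\ge cZ^2/\chi$, so we may assume $D_S\le Z^2/36$. Then (11) gives

$$
\|\bar g_s\|_{A^{-1}}\ge Z-(1+\omega)\|y_s\|_A\ge Z/2 .
$$

In particular, $\sqrt\mu\,\Delta_s\ge\alpha\mu Z/2$. Convexity and (12) also give $\|y_s\|_A\ge D_s/(2Z)$.

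Let $h=\min\{\sqrt\mu\,\Delta_s,\ Z/(4\chi S)\}$. The vector $-hA^{-1}\bar g_s/\|\bar g_s\|_{A^{-1}}$ has $A$-norm $h$ and is feasible for (3). Hence

$$
\beta_s\ge hZ/2-\chi Sh^2\ge hZ/4 .
$$

Call the step *full* if $h=Z/(4\chi S)$. At a wide step that is not full,

$$
\beta_s\ge\max\Big\{\frac{\alpha\mu Z^2}8,\ \frac{D_s}{16\chi S_*}\Big\}.
$$

After $\lceil S_*\rceil$ such steps, (4) gives $D_s\ge Z^2/(8\sqrt\kappa)$. Each later one multiplies $D_s$ by at least $1+1/(16\chi S_*)$. Since $D_S\le Z^2/36$, there are $O(\chi JS_*)$ such steps in all.

For large $C$, at least $S/144$ steps are therefore full. Each contributes at least $Z^2/(16\chi S)$, so $D_S\ge Z^2/(2304\chi)$. ∎

### B.5 Proof of Proposition 4.6

**Part 1.** Let $R=\|e_0\|$ and $h=\max\{1,\alpha\kappa_H\}$. The Cauchy decrease is at least $\frac12\|g\|\min\{\Delta,\|g\|/\kappa_H\}=\alpha\|g\|^2/(2h)$ (Nocedal and Wright, 2006, Lemma 4.3). Therefore

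$$
\sum_t\|p_t\|^2\le\frac{2\alpha h}{\rho}F(x_0)=\frac{\alpha h\mu R^2}{\rho}.
$$

At time $T$ we have $\|e_T\|\le R/2$. Hence $R^2/4\le T\sum_t\|p_t\|^2$, which proves the bound.

**Part 2.** The step reaches $x^*$ exactly when $\|e_t\|\le\alpha\|Ae_t\|$. Otherwise $e_{t+1}=\nu_t(A+\nu_tI)^{-1}e_t$ with $0<\nu_t\le1/\alpha$. The factor $\nu_t/(\lambda+\nu_t)$ decreases in $\lambda$, so $\|Ae_t\|/\|e_t\|$ does not increase. Thus, if the first step misses $x^*$, every step does.

Relative to the component for $\mu$, the component for $\lambda>\mu$ is multiplied at each step by at most $(1+\alpha\mu)/(1+\alpha\lambda)<1$. The direction of $e_t$ therefore converges to an eigenvector for $\mu$. The identity $\|p_t\|=\alpha\|Ae_t\|$ then gives $\mu+\nu_t\to1/\alpha$, and the contraction factor tends to $1-\alpha\mu$. ∎

### B.6 Proof of Theorem 4.7

Work on the event of Lemma A.1 for the first $n$ steps. Here $\eta=12\sqrt J\,\omega\le1/8$. All the claimed bounds are at most $n$, so assume $T\le n$. Write $R=\|e_0\|$, $\theta_j=\theta_j(\mu)$ and $\pi_j=\pi_j(\mu)$, so that $e_j=\pi_je_0+r_j$. The vector $y_j$ is measured from the reference iterate in force at step $j$.

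For $1\le t\le n$, put

$$
\bar\theta=\max_{j<t}\theta_j,\qquad Y=\max_{j<t}\max\{\|y_j\|_A,\|y_j+p_j\|_A\}.
$$

As in Step 1 of Section B.3, $\|w_j\|_A\le3\omega Y$ for $j<t$, and $\|r_j\|_A\le\eta Y/2$ for $j\le t$. Each vector in the definition of $Y$ is a difference of two iterates at most $S$ steps apart. Hence $Y\le\sqrt\mu R\min\{1,S\bar\theta\}+\eta Y$, and

$$
Y\le2\sqrt\mu R\min\{1,S\bar\theta\},\qquad \|r_j\|_A,\ \|w_j\|_A\le\eta\sqrt\mu R. \tag{13}
$$

In particular, $\pi_T\le\frac12+\eta<\frac34$. Now let $t\le T$ be the first index with $\pi_t<3/4$. Since $\pi_t\ge1-t\bar\theta$,

$$
T>1/(4\bar\theta). \tag{14}
$$

For $j<t$, take the component of (6) along $e_0$. By (13),

$$
\tfrac12\theta_jR\le\theta_j(\pi_j-2\eta)R\le\|p_j\|\le\alpha\|\bar g_j\|. \tag{15}
$$

**Parts 1 and 2.** Both $\|\xi_j\|$ and $\|Aw_j\|$ are at most $9\sqrt{L\ell'/b}\,Y$. When $E_j=0$, this is Lemma A.1. Otherwise we also use $\|Aw_j\|\le\sqrt L\|w_j\|_A$. Lemma 4.9 with $B=A^2$ gives

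$$
\|\bar g_j\|\le\mu R+\|Ar_j\|+\|\xi_j\|\le\mu R+27\sqrt{JL\ell'/b}\;Y .
$$

Combining this with (13) and (15),

$$
\bar\theta\le2\alpha\mu+\frac{108\sqrt{J\ell'}}{S_*}\min\{1,S\bar\theta\}.
$$

By (4), $\bar\theta\le110\sqrt{J\ell'}/S_*$. If $S\le S_*/(216\sqrt{J\ell'})$, the same inequality gives $\bar\theta\le4\alpha\mu$. Both parts follow from (14).

**Part 3.** By (15), $\bar g_j\neq0$. Lemma 3.1 gives $\|\bar g_j\|\le(\kappa_H+\nu_j)\alpha\|\bar g_j\|$, so $\nu_j\ge1/\alpha-\kappa_H$. Hence $\theta_j\le\mu/\nu_j\le\alpha\mu/(1-\alpha\kappa_H)$, and (14) applies.

**Part 4.** Here $\tau=d$. We may assume $T\le S$, so that (8) holds for the steps in question. Let $P$ project onto $d'\ge d/2$ axes with eigenvalue $\lambda_-$, excluding the first axis. Then

$$
P\bar g_j=PAe_j-P(A_j-A)u_j+P(A_j-A)r_j .
$$

Given the past, the first term is fixed. The second has $d'$ independent coordinates, each equal to $\sqrt{\lambda_-}\,U_j$ times a mean of $b$ independent signs.

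A sum of $b$ signs has atoms two apart, each of mass at most $b^{-1/2}$. For $b\ge16$, it therefore lies in any given interval of length $\sqrt b/2$ with probability at most $1/2$. By Hoeffding's inequality, except with probability $e^{-d'/8}\le e^{-\ell}$, at least $d'/4$ coordinates of the sum of the first two terms have modulus at least $\sqrt{\lambda_-}\,U_j/(4\sqrt b)$. This holds throughout the first loop except with probability $Se^{-\ell}\le\delta/2$.

By (8), the third term has norm at most $\sqrt{\lambda_-}\,\omega\eta U_j$. The condition $b\ge CdJ\ell^2$ gives $\omega\eta\le\frac1{16}\sqrt{d'/b}$. Consequently,

$$
\|P\bar g_j\|\ge\tfrac1{23}\sqrt{\lambda_-d/b}\;U_j,\qquad \|\bar g_j\|\le\mu R+18\sqrt{JL\ell/b}\;U_j,
$$

where the second bound uses (8) and Lemmas 4.9 and A.1.

Suppose first that $\|\bar g_j\|>2\mu R$. Then $\|\bar g_j\|\le36\sqrt{JL\ell/b}\,U_j$. Since $\|P\bar g_j\|/(\lambda_-+\nu_j)=\|Pp_j\|\le\alpha\|\bar g_j\|$,

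$$
\lambda_-+\nu_j\ge\mu Q_0\sqrt{\kappa_-}/828 .
$$

The condition $\kappa_-\le cQ_0^2$ makes $\lambda_-$ at most half of the right side. Hence $\theta_j\le\mu/\nu_j\le1656/(Q_0\sqrt{\kappa_-})$.

If instead $\|\bar g_j\|\le2\mu R$, then (15) gives $\theta_j\le4\alpha\mu$. Since $d\lambda_-\le2\operatorname{tr}A=2L$, we have $\alpha\mu Q_0\sqrt{\kappa_-}\le\sqrt2$, and the same bound on $\theta_j$ follows. Inequality (14) completes the proof. ∎
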